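# Minimax Estimation of a Density and Its Iterated Laplacians at a Point: Dimension-Free Bounds and the Exact Constant on High-Dimensional Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract**

The value $\Delta^{r/2}f(x_0)$ is estimated from $n$ independent observations. Their density $f$, relative to the uniform distribution, satisfies $f\le M$ and $|\Delta^{s/2}f|\le L$, where $0\le r<s$ are even and $M\ge2$. Put $k=(s-r)/2$. On the $d$-dimensional sphere, with $r,s,L,M$ fixed, the minimax root mean squared error among all estimators is shown to be asymptotic to
$$\frac{L}{k!}\left(\frac1{2d}\log\frac1{1-n^{-2/(2s+d)}}\right)^{k}$$
as $d\to\infty$, uniformly in $n\ge2$.

This follows from finite sample bounds for compact manifolds of nonnegative Ricci curvature. Let $T$ be the time at which the entropy of the heat kernel equals $\max\{1,\log(nL^2T^s)\}$. If $LT^{s/2}\le1$, the risk is $LT^k$ up to factors depending only on $s$ and $M$. If $LT^{s/2}$ is small and the entropy falls steeply after $T$, the risk is close to $LT^k/k!$, and a linear estimator built from a truncated heat kernel attains it.

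**AMS subject classifications.** Primary: 62G07. Secondary: 62H11, 62C20.

**Key words and phrases.** Entropy, estimation of derivatives, exact minimax constant, heat kernel, high dimension, spherical data.

## 1 Introduction

Observations which have been normalized to unit length are points of the sphere $S_d\subset\mathbf R^{d+1}$, and $d$ may be large. A limit formula for the risk, obtained with $d$ fixed and $n\to\infty$, does not tell what accuracy is possible for a given pair $(n,d)$. This article treats that question for the estimation of a density and its derivatives at a point.

Let $\mathcal X$ be a compact connected Riemannian manifold without boundary, of dimension $d\ge2$ and with nonnegative Ricci curvature. The main example is $S_d$. Let $\nu$ be the uniform probability measure and $\Delta$ the Laplace operator. The observations $X_1,\dots,X_n$ are independent, and their common density with respect to $\nu$ belongs to
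$$\mathbf F=\Big\{f\in C^s(\mathcal X):\ 0\le f\le M,\ \int f\,d\nu=1,\ \|\Delta^{s/2}f\|_\infty\le L\Big\},$$
where $M\ge2$ and $L>0$. For even integers $0\le r<s$ and $x_0\in\mathcal X$, define the minimax risk $R$ by
$$R^2=\inf_{\hat\theta}\sup_{f\in\mathbf F}\mathrm E_f\big(\hat\theta-\Delta^{r/2}f(x_0)\big)^2,$$
where the infimum is over all estimators. Throughout,
$$\sigma=s/2,\qquad j=r/2,\qquad k=\sigma-j .$$

Kernel estimators on $S_d$ were analysed by Hall, Watson, and Cabrera (1987). The starting point here is Klemelä [9]; see also Klemelä (2000). For fixed $d$ and $f$, he found the limit of $n^{2(s-r)/(2s+d)}$ times the mean squared error of two estimators, one for $\Delta^{r/2}f(x_0)$ and one for a derivative $D^rf(x_0)$. Asymptotic lower bounds with spherical data are given in Klemelä (2003). Later results for densities or their derivatives on spheres and manifolds include Zhang and Chen (2021), Berenfeld and Hoffmann (2021), and Bae and Polonik (2026). The constants in these works depend on the dimension.

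For a linear functional on a convex class, the best affine estimator is minimax up to a constant factor (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). That theory expresses the risk through an extremal problem, and it leaves a gap between the upper and the lower bound. Klemelä and Tsybakov (2001) found exact pointwise constants for the adaptive risk in white noise of fixed dimension. For Euclidean data of growing dimension, McDonald (2017) studied minimax rates and Biroli and Mézard (2024) the fluctuations of kernel estimators.

Three results are proved here, in terms of a time $T$ defined in (1) below.

- If $LT^{s/2}\le1$, then $R$ is of order $LT^k$, with constants depending only on $s$ and $M$ (Theorem 3.3).
- Under a steepness condition on the entropy, and for small $LT^{s/2}$, the constant is $1/k!$, with a finite sample error bound (Theorem 4.4).
- On $S_d$ the time $T$ is evaluated, and $R\sim LT^k/k!$ whenever $d\to\infty$ and $LT^{s/2}\to0$ with $s$ and $M$ fixed (Theorem 5.2). No other relation between $n$ and $d$ is required. The analogue for $D^rf(x_0)$ is Theorem 5.3.

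We know of no earlier evaluation of this risk uniformly in the dimension. For a fixed $d$, the asymptotic constant is determined only up to a factor $1+O(d^{-1/3})$. Also, $\mathbf F$ imposes a global bound, whereas the conditions of [9] concern spherical means around $x_0$.

Section 2 collects properties of the heat kernel. Section 3 studies a linear combination of heat kernel estimators, which has the optimal order of risk. In Section 4 the heat kernel is truncated to reach the exact constant. Section 5 specializes to the sphere, and Section 6 compares the results with the formulas of [9]. The longer proofs are collected in the Appendix.

## 2 Preliminaries

Let $P_t=e^{t\Delta}$, and let $p_t$ be the heat kernel at $x_0$, so that $P_tg(x_0)=\int g\,d\mu_t$ with $\mu_t=p_t\nu$. Norms and inner products refer to $\nu$, and $\rho$ is the geodesic distance. The entropy and the Fisher information are
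$$H(t)=\int\log p_t\,d\mu_t,\qquad I(t)=\int|\nabla\log p_t|^2d\mu_t .$$

The following facts are known. For (a)–(c) see Bakry, Gentil, and Ledoux (2014, Chapters 4–6). Inequality (b) is due to Wang (1997), and (d) is the maximal theorem in Stein (1970).

**(a)** For Lipschitz $g$, $\mathrm{Var}_{\mu_t}(g)\le2t\int|\nabla g|^2d\mu_t$. If $g$ is 1-Lipschitz, then $\mu_t(g\ge\int g\,d\mu_t+y)\le e^{-y^2/(4t)}$ for $y\ge0$.

**(b)** For $g\ge0$, $(P_tg(x))^2\le P_t(g^2)(x')\,e^{\rho(x,x')^2/(2t)}$.

**(c)** $H'=-I$. If $\mathrm{Ric}\ge\kappa\ge0$, then $I'\le-2\kappa I-2I^2/d$.

**(d)** $\|\sup_{t>0}|P_tg|\,\|_2\le C\|g\|_2$, with an absolute constant $C$.

In particular, $H$ is convex and decreases strictly from $\infty$ to $0$. Define $T$ and $T_0$ as the unique solutions of
$$H(T)=\max\{1,\log(nL^2T^s)\},\qquad H(T_0)=1. \tag{1}$$
Write $h=H(T)$.

The positive constants $c,C$ are absolute in Lemmas 2.1–2.4. Elsewhere they depend only on $s$, unless otherwise stated.

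The first lemma says that $\log p_t$ is usually close to $H(t)$. The idea of bounding its variance by $-2tH'(t)$ and integrating in time is taken from the work of Salez (2025) on the cutoff phenomenon.

**Lemma 2.1** *Let $0<t_1<t_2$, $a>0$, $b\in\mathbf R$, and $\eta=2/(a\log(t_2/t_1))$.*

(i) *If $H(t_1)\le b-a$, then $\mu_t(p_t>e^b)\le\eta$ for some $t\in[t_1,t_2]$.*

(ii) *If $H(t_2)\ge b+a$, then $\mu_t(p_t\le e^b)\le\eta$ for some $t\in[t_1,t_2]$.*

*Proof.* By (a) and Chebyshev's inequality, the probability in question is at most $-2tH'(t)/(H(t)-b)^2$. The integral of this bound over $[t_1,t_2]$ against $dt/t$ is at most $2/a$. □

The next lemma will control variances. Its proof follows Wang's (1997) method of combining (b) with Gaussian integrability of the distance.

**Lemma 2.2** *If $\mu_t(p_t\le e^b)\ge1/2$, then $\|p_{t'}\|_2^2\le Ce^b$ for all $t'\ge3t$. Moreover, for every $t>0$,*
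$$\|p_{t'}\|_2^2\le Ce^{H(t)},\qquad t'\ge6t. \tag{2}$$

*Proof.* If $\mu_t(E)\ge1/4$, then (a), applied to $-\rho(\cdot,E)$, shows that the mean of $\rho(\cdot,E)$ is at most $3\sqrt t$. Hence
$$\mu_t\big(\rho(\cdot,E)\ge(3+y)\sqrt t\,\big)\le e^{-y^2/4},\qquad y\ge0. \tag{3}$$
Let $g\ge0$ with $\|g\|_2=1$, and take $E=\{P_{2t}(g^2)\le4e^b\}$. Then $\nu(E^c)\le e^{-b}/4$, so the assumption gives $\mu_t(E)\ge1/4$. By (b) and (3),
$$\langle p_{3t},g\rangle=\int P_{2t}g\,d\mu_t\le2e^{b/2}\int e^{\rho(\cdot,E)^2/(8t)}d\mu_t\le Ce^{b/2}.$$
Since $\|p_{t'}\|_2$ decreases in $t'$, the first assertion follows. For (2), apply Lemma 2.1 (i) on $[t,2t]$ with $a=8$ and $b=H(t)+8$. □

The third lemma shows that the entropy cannot stay nearly constant over a long range of scales. It is proved in the Appendix.

**Lemma 2.3** (i) *If $H(t)\ge1$, then $tI(t)\ge c$.*

(ii) *For all $t>0$, $\|p_t-1\|_1\le Ce^{-ct/T_0}$.*

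The least favourable densities will be built from the following function.

**Lemma 2.4** *In the situation of Lemma 2.1 (ii), let $0<t_0<t_1$. There is a smooth $\phi:\mathcal X\to[0,1]$ such that*
$$\int\phi\,d\nu\le Ce^{-b},\qquad P_t\phi(x_0)\ge1-2\eta\quad\text{for }0\le t\le t_0 .$$

*Proof.* Let $t'$ be the time given by Lemma 2.1 (ii), and put
$$A=\{p_{t'}>e^b\},\qquad A^*=\Big\{\sup_{y>0}P_y1_A>1/2\Big\}.$$
Then $\nu(A)\le e^{-b}$, and (d) gives $\nu(A^*)\le Ce^{-b}$. For $0<t<t'$,
$$\eta\ge\int(1-P_{t'-t}1_A)\,d\mu_t\ge\tfrac12\big(1-\mu_t(A^*)\big).$$
Take $\phi=P_{(t_1-t_0)/2}1_{A^*}$. □

Two expansions are needed for the bias. Let $f\in\mathbf F$. Taylor's formula for $t\mapsto P_t\Delta^jf(x_0)$ gives
$$\Delta^jf(x_0)=\sum_{i=0}^{k-1}\frac{(-t)^i}{i!}\langle p_t,\Delta^{j+i}f\rangle+(-1)^k\int_0^t\frac{y^{k-1}}{(k-1)!}\langle p_y,\Delta^\sigma f\rangle\,dy. \tag{4}$$
For $0\le m<\sigma$, let $c_{m1},\dots,c_{m\sigma}$ solve the Vandermonde system $\sum_lc_{ml}\,l^i=m!\,1_{\{i=m\}}$, $0\le i<\sigma$. Put
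$$Q_m(y)=y^{-m}\sum_{l=1}^\sigma c_{ml}P_{ly}.$$
For bounded $q$, the $i$th derivative of $t\mapsto\langle P_tq,f\rangle$ is $\langle q,P_t\Delta^if\rangle$. Taylor's formula at zero therefore gives
$$\big|\langle Q_m(y)q,f\rangle-\langle q,\Delta^mf\rangle\big|\le CLy^{\sigma-m}\|q\|_1. \tag{5}$$

Finally, recall Le Cam's two point bound. If $1+v$ and $1-v$ belong to $\mathbf F$, then
$$R^2\ge\big(\Delta^jv(x_0)\big)^2\big(1-\sqrt{2n}\,\|v\|_2\big). \tag{6}$$
Indeed, $(\sqrt{1+v}-\sqrt{1-v})^2\le2v^2$, so the two laws of the sample are within total variation distance $\sqrt{2n}\|v\|_2$. The two squared errors of any estimate add up to at least $2(\Delta^jv(x_0))^2$. The same bound holds for any linear functional.

## 3 The First Estimator

If $nL^2T^s\ge e$, define
$$\hat g_n=\frac1n\sum_{i=1}^nK_1(X_i),\qquad K_1=(6T)^{-j}\sum_{l=1}^\sigma c_{jl}\,p_{6lT}.$$
If $nL^2T^s<e$, then $T=T_0$. In this case let $\hat g_n$ be the constant $\theta_0$, where $\theta_0=1$ for $r=0$ and $\theta_0=0$ for $r>0$.

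**Lemma 3.1** *For every $f\in\mathbf F$, $\ \mathrm E_f(\hat g_n-\Delta^jf(x_0))^2\le CML^2T^{2k}$.*

*Proof.* In the first case $e^h=nL^2T^s$. Taylor's formula for $P_tf(x_0)$ at $t=0$ bounds the bias by $CLT^k$. By (2), the variance is at most
$$M\|K_1\|_2^2/n\le CMT^{-r}e^h/n=CML^2T^{2k}.$$
In the second case, let $t\to\infty$ in (4) and use $\int\Delta^\sigma f\,d\nu=0$. This gives
$$|\Delta^jf(x_0)-\theta_0|\le L\int_0^\infty\frac{y^{k-1}}{(k-1)!}\min\{1,\|p_y-1\|_1\}\,dy. \tag{7}$$
By Lemma 2.3 (ii), the right side is at most $CLT_0^k$. □

The matching lower bound is proved in the Appendix.

**Lemma 3.2** *For all $n$ and $L$, $\ R\ge c\,T^{-j}\min\{1,LT^\sigma\}$.*

The two lemmas give the order of the minimax risk.

**Theorem 3.3** *There are $c,C>0$, depending only on $s$, with the following property. For every compact connected manifold without boundary and with nonnegative Ricci curvature, every $x_0$, every $n\ge1$, and every $L$ with $LT^{s/2}\le1$,*
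$$c\,LT^k\le R\le CM^{1/2}LT^k .$$
*The upper bound holds for all $L$.*

## 4 The Second Estimator

In high dimension, most of $\|p_t\|_2^2$ may come from a set of small $\mu_t$-probability. The second estimator splits off this part of the kernel and smooths it for a longer time. It will attain the exact constant under the following condition.

**Definition 4.1** *Let $0<\delta\le1$. A time $t$ is $\delta$-regular if*
$$H(t)-H((1+\delta)t)\ge2(\delta^{-2}+\log M)\qquad\text{and}\qquad Lt^{s/2}\le\delta^s .$$

Suppose that $T$ is $\delta$-regular with $\delta\le1/8$, and put $a=\delta^{-2}+\log M$. Then $h>1$, so $e^h=nL^2T^s$. By Lemma 2.1 (i) with $b=h-a$, there is $t\in[(1+\delta)T,(1+2\delta)T]$ such that
$$\mu_t(p_t>e^{h-a})\le4\delta .$$
With this $t$, let
$$q_1=p_t1_{\{p_t\le e^{h-a}\}},\qquad q_2=p_t-q_1,$$
and define
$$\hat h_n=\frac1n\sum_{i=1}^nK_2(X_i),\qquad K_2=\sum_{i=0}^{k-1}\frac{(-t)^i}{i!}\Big[Q_{j+i}(\delta t)\,q_1+Q_{j+i}(2t)\,q_2\Big].$$
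On the sphere $K_2$ depends only on the distance from $x_0$, so $\hat h_n$ is a kernel estimator.

**Lemma 4.2** *If $T$ is $\delta$-regular and $\delta\le1/8$, then for every $f\in\mathbf F$,*
$$|\mathrm E_f\hat h_n-\Delta^jf(x_0)|\le(1+C\delta)\frac{LT^k}{k!},\qquad\mathrm{Var}_f(\hat h_n)\le C\delta^2L^2T^{2k}.$$

*Proof.* The remainder in (4) is at most $Lt^k/k!$ in absolute value. We have $\|q_1\|_1\le1$ and $\|q_2\|_1\le4\delta$. Thus by (5), the sum in (4) differs from $\langle K_2,f\rangle$ by at most
$$CL\sum_{i<k}t^i\big[(\delta t)^{k-i}+\delta t^{k-i}\big]\le C\delta Lt^k .$$
This proves the first bound.

Next, $\|q_1\|_2^2\le e^{h-a}$. Also $0\le P_{2lt}q_2\le p_{(2l+1)t}$, so Lemma 2.2 gives $\|P_{2lt}q_2\|_2^2\le Ce^{h-a}$ for $l\ge1$. Hence
$$\mathrm{Var}_f(\hat h_n)\le\frac Mn\|K_2\|_2^2\le\frac{CM}n\,\delta^{-s}T^{-r}e^{h-a}=C\delta^{-s}e^{-1/\delta^2}L^2T^{2k},$$
which implies the second bound. □

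The next lemma shows that no estimator can avoid this bias. One pair of densities serves for all orders of derivatives. The proof is in the Appendix.

**Lemma 4.3** *There is $\delta_0\in(0,1/8]$, depending only on $s$, such that the following holds. If $t\le T$ is $\delta$-regular and $\delta\le\delta_0$, then there is $v$ with $1\pm v\in\mathbf F$, $\sqrt{2n}\|v\|_2\le\delta$, and*
$$(-\Delta)^iv(x_0)\ge(1-C\delta)\frac{Lt^{\sigma-i}}{(\sigma-i)!},\qquad i=0,\dots,\sigma-1 .$$

Lemma 4.2, Lemma 4.3 with $t=T$, and (6) give the main result.

**Theorem 4.4** *On every manifold as in Theorem 3.3, if $T$ is $\delta$-regular and $\delta\le\delta_0$, then*
$$(1-C\delta)\frac{LT^k}{k!}\le R\le(1+C\delta)\frac{LT^k}{k!},$$
*where $C$ and $\delta_0$ depend only on $s$. The estimator $\hat h_n$ attains the upper bound.*

Regularity can be checked from curvature and volume. Let $V$ be the Riemannian volume of $\mathcal X$.

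**Lemma 4.5** *Suppose that $\mathrm{Ric}\ge\kappa>0$ and $\kappa V^{2/d}\ge v_0>0$. There is $C_1$, depending only on $v_0$ and $M$, such that $t$ is $\delta$-regular whenever*
$$C_1\min\{d,H(t)\}^{-1/3}+L^{1/s}t^{1/2}\le\delta\le1 .$$

This is proved in the Appendix. Under its assumptions,
$$\Big|\frac{k!\,R}{LT^k}-1\Big|\le C\Big(\min\{d,h\}^{-1/3}+L^{1/s}T^{1/2}\Big), \tag{8}$$
with $C$ depending on $s,M,v_0$. When the bracket is small, this is Theorem 4.4. Otherwise it follows from the upper bound of Theorem 3.3.

The volume $\omega_d$ of $S_d$ satisfies $\omega_d^{2/d}\ge c/d$, and on $S_d$ we may take $\kappa=d-1$. So one absolute $v_0$ serves for all $S_d$, $d\ge2$, and for all their Cartesian powers. The same is true of the rotation groups $SO(N)$, $N\ge3$. In the Hilbert–Schmidt metric these have $\kappa=(N-2)/4$ and $V=2^{d/2}\omega_1\cdots\omega_{N-1}$, where $d=N(N-1)/2$.

## 5 Spherical Data

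In this section $\mathcal X=S_d$, and constants may depend on $s$ and $M$. Put
$$\Lambda(x)=-\log(1-e^{-x}),\qquad\varepsilon_d=\frac{\log\log d}{\log d}.$$
The function $\Lambda$ decreases on $(0,\infty)$ and is its own inverse.

**Lemma 5.1** *For all $d\ge2$ and $t>0$,*
$$\tfrac d2\Lambda(2dt)\le H(t)\le\tfrac d2\Lambda(2(d-1)t).$$

*Proof.* The function $g(x)=x_0'x$ satisfies $\Delta g=-d\,g$ and $|\nabla g|^2=1-g^2$. Thus $\int g\,d\mu_t=e^{-dt}$, and the Cauchy–Schwarz inequality gives
$$d\,e^{-dt}=\int\nabla g\cdot\nabla\log p_t\,d\mu_t\le(1-e^{-2dt})^{1/2}I(t)^{1/2}.$$
On the other hand, (c) gives $(1/I)'\ge2(d-1)/I+2/d$. Therefore
$$\frac{d^2}{e^{2dt}-1}\le I(t)\le\frac{d(d-1)}{e^{2(d-1)t}-1}.$$
Integrate over $[t,\infty)$. □

Let $\tau$ be the solution of the elementary equation
$$\tfrac d2\Lambda(2d\tau)=\max\{1,\log(nL^2\tau^s)\}. \tag{9}$$
By Lemma 5.1 and monotonicity,
$$\tau\le T\le\frac d{d-1}\,\tau. \tag{10}$$

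**Theorem 5.2** *Let $\mathcal X=S_d$ and $n\ge1$.*

(i) *If $d\ge2$ and $L\tau^{s/2}\le1$, then $cL\tau^k\le R\le CL\tau^k$.*

(ii) *If $d\ge3$, then*
$$\Big|\frac{k!\,R}{L\tau^k}-1\Big|\le C\big(\varepsilon_d+L^{1/s}\tau^{1/2}\big).$$
*When $d\tau\le1$, the term $\varepsilon_d$ may be replaced by $d^{-1/3}$.*

(iii) *Always $\tau\le(\log d)/(2d)$. Let $\gamma>0$ be fixed. As $d\to\infty$, uniformly in $n\ge2$ and $d^{-\gamma}\le L\le d^\gamma$,*
$$\tau=\frac{1+O(\varepsilon_d)}{2d}\,\log\frac1{1-n^{-2/(2s+d)}} .$$

For fixed $L$, parts (ii) and (iii) give the formula of the abstract, with relative error $O(\varepsilon_d)$.

*Proof.* Part (i) follows from Lemmas 3.1 and 3.2 and (10).

(ii) If $d\tau\le1$, then $h\ge\frac d2\Lambda(4)$, and (8) and (10) give the bound with $d^{-1/3}$. If $h\ge\log^3d$, they give the bound with $\varepsilon_d$.

Suppose that $h<\log^3d$. By Lemma 3.1 we may assume that $\varepsilon_d+L^{1/s}\tau^{1/2}$ is small, so that $d$ is large. Let $T'<T$ solve $H(T')=\log^3d$, and put $t_0=(\log d)/(2(d-1))$. By Lemma 5.1, both $T'$ and $T$ equal $t_0(1+O(\varepsilon_d))$.

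Lemmas 4.5 and 4.3 at the time $T'$, together with (6), give the lower bound. For the upper bound, use the constant estimator $\theta_0$. By Pinsker's inequality and Lemma 5.1,
$$\|p_y-1\|_1\le\sqrt{2H(y)}\le\sqrt2\,e^{-(d-1)(y-t_0)},\qquad y\ge t_0 .$$
Thus the right side of (7) is at most $(1+C/\log d)Lt_0^k/k!$.

(iii) Put $x=2d\tau$, $y=\Lambda(x)$, and $y_0=2\log n/(2s+d)$. By (9), $y\ge2/d$, so $x\le\Lambda(2/d)\le\log d$. Since $0\le y+\log x\le\log(1+x)$, equation (9) reads
$$\tfrac d2\,y=\max\{1,\ \log n-sy+O(\log d)\}.$$
In either case of the maximum, $y=y_0+O(d^{-1}\log d)$.

If $y_0\ge d^{-1}\log^2d$, the bound $|(\log\Lambda)'(z)|\le1+1/z$ gives $\Lambda(y)/\Lambda(y_0)=1+O(1/\log d)$. Otherwise $y$ and $y_0$ lie between constant multiples of $d^{-1}$ and $d^{-1}\log^2d$, so both $\Lambda(y)$ and $\Lambda(y_0)$ equal $\log d+O(\log\log d)$. As $x=\Lambda(y)$, the assertion follows. □

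The other functional estimated in [9] is the derivative $D^rf(x_0)$ of Hall, Watson, and Cabrera (1987). It is the average, over unit vectors $\xi\perp x_0$, of the $r$th derivative at $y=0$ of
$$y\mapsto f\big((x_0+y\xi)/\sqrt{1+y^2}\big).$$
Let $R_D$ be its minimax root mean squared error over $\mathbf F$. Define the unsigned Stirling numbers by $x(x+1)\cdots(x+j-1)=\sum_{i=1}^j\mathsf s(j,i)x^i$.

**Theorem 5.3** *Let $2\le r<s$ be even, and let $r,s,M$ be fixed. Along any sequence of triples $(n,d,L)$ with $d\to\infty$ and $L\tau^{s/2}\to0$,*
$$R_D\sim L\,\frac{r!}{j!}\sum_{i=1}^j\frac{\mathsf s(j,i)}{(2d)^i}\,\frac{\tau^{\sigma-i}}{(\sigma-i)!}.$$

The proof is in the Appendix.

## 6 Comparison of the Estimators

Consider first the setting of [9], where $d$ and $L$ are fixed and $n\to\infty$. Equation (9) gives $\tau\sim((2d)^{d/2}nL^2)^{-2/(2s+d)}$. By Theorem 5.2 (ii), the lower and the upper limit of $n^{2(s-r)/(2s+d)}R^2$ are both of the form
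$$\big(1+O(d^{-1/3})\big)\,\frac{L^{2(2r+d)/(2s+d)}}{(k!)^2\,(2d)^{s-r}}. \tag{11}$$
The powers of $n$ and of the derivative bound are those of formula (14) in [9]. The factor which depends there on the kernel is replaced by an explicit number, and this number is optimal among all estimators as $d\to\infty$.

A standard kernel need not attain (11). Let $r=0$ and $s=2$. Take $f\in\mathbf F$ with $|\Delta f(x_0)|=L$ and $1\le f(x_0)\le2$, for example one plus a multiple of a zonal harmonic of high degree. For the Gaussian kernel, proportional to $e^{-\rho(x_0,\cdot)^2/(4t)}$, Lemmas 3.3 and 3.4 of [9] give in our normalization the asymptotic mean squared error
$$L^2t^2+n^{-1}f(x_0)\,\omega_d\,(8\pi t)^{-d/2}.$$
Its minimum is $(1+4/d)L^2t_*^2$, where the minimizer $t_*$ satisfies
$$\lim_{n\to\infty}\frac{t_*}\tau=\Big[\frac d4\,f(x_0)\,\omega_d\Big(\frac d{4\pi}\Big)^{d/2}\Big]^{2/(d+4)}.$$
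Since $d\,\omega_d^{2/d}\to2\pi e$, this limit tends to $e/2$ as $d\to\infty$. Thus, with its best smoothing parameter, the Gaussian kernel has in the limit $e^2/4\approx1.85$ times the minimax mean squared error. For $\hat h_n$ the ratio tends to one.

Both estimators use $s$ and $L$, and the second also uses $M$. On high-dimensional spheres little needs to be known about $L$. The bias bounds are linear in the true $L$, and the variance bounds do not involve it. By Theorem 5.2 (iii), the estimator chosen in the proof of part (ii) for $L=d^{-\gamma}$ is therefore asymptotically minimax for all $L\in[d^{-\gamma},d^\gamma]$ at once, provided that $n\ge2$, $d\to\infty$, and $L\tau^{s/2}\to0$.

## 7 Appendix

The proof of Lemma 2.3 uses two further results on manifolds with $\mathrm{Ric}\ge0$.

**(e)** (Needle decomposition; Klartag, 2017.) Let $g$ be continuous with $\int g\,d\nu=0$. There are a 1-Lipschitz function $u$ and a representation $\nu=\int\nu_\alpha\,\pi(d\alpha)$ as a mixture of probability measures, such that for almost every $\alpha$ the following holds. First, $\int g\,d\nu_\alpha=0$. Second, $\nu_\alpha$ is either a point mass, or has a log-concave density with respect to arc length on a geodesic segment along which $u$ increases at unit speed.

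**(f)** (Milman, 2011, combined with Cheeger's inequality.) Suppose that $\nu(A)\ge1/2$ implies $\nu(\rho(\cdot,A)<\ell)\ge3/4$. Then the smallest positive eigenvalue of $-\Delta$ satisfies $\lambda_1\ge c/\ell^2$, with an absolute constant $c$.

The needle decomposition reduces the problem to the following inequality on the line.

**Lemma 7.1** *Let $w$ be a log-concave probability density on a bounded interval. Let $p>0$ be smooth, and suppose that $pw$ is a probability density with standard deviation $\varsigma$. Then, with an absolute constant $C$,*
$$\int|p-1|\,w\le C\varsigma\int|p'|\,w .$$

*Proof.* Extend $w$ by zero. The supremum of a density with standard deviation $\varsigma$ is at least $1/(\sqrt{12}\,\varsigma)$. So there is $x$ with $p(x)w(x)\ge1/(4\varsigma)$. Put $\ell=20\varsigma$.

Suppose that $w\ge w(x)/2$ on one of the intervals $[x-\ell,x]$ and $[x,x+\ell]$. Then $p$ falls below $p(x)/2$ on that interval, since otherwise $\int pw\ge5/4$. Hence
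$$\int|p'|w\ge p(x)w(x)/4\ge1/(16\varsigma).$$
This suffices, because $\int|p-1|w\le2$.

In the remaining case, log-concavity gives $w(y)\le w(x)2^{-|y-x|/\ell}$ for $|y-x|\ge\ell$. Therefore $1\le C\varsigma\sup w$. Let $W$ be the distribution function of $w$ and $m$ its median. The function $w\circ W^{-1}$ is concave and nonnegative, so $w\ge(\sup w)\min\{W,1-W\}$. It follows that
$$\int|p-1|w\le2\int|p-p(m)|w\le2\int|p'|\min\{W,1-W\}\le C\varsigma\int|p'|w .\qquad\square$$

**Proof of Lemma 2.3.** Apply (e) to $g=p_t-1$. Then $\mu_t$ is the mixture of the probability measures $p_t\nu_\alpha$. Let $\varsigma_\alpha^2$ be the variance of $u$ under $p_t\nu_\alpha$, and put $I_\alpha=\int|\nabla\log p_t|^2p_t\,d\nu_\alpha$. Lemma 7.1 and the Cauchy–Schwarz inequality give
$$\int|p_t-1|\,d\nu_\alpha\le C\varsigma_\alpha I_\alpha^{1/2}.$$
For a point mass, the left side is zero. Now $\int I_\alpha\,d\pi=I(t)$, and $\int\varsigma_\alpha^2\,d\pi\le\mathrm{Var}_{\mu_t}(u)\le2t$ by (a). Integrating over $\alpha$, we obtain
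$$\|p_t-1\|_1^2\le C\,tI(t). \tag{12}$$

(i) Suppose that $H(t)\ge1$ and $tI(t)\le1/16$. By (a) and Chebyshev's inequality, $\mu_t(\log p_t\le1/2)\le8tI(t)\le1/2$. Hence $\|p_t-1\|_1\ge(1-e^{-1/2})/2$, and (12) gives $tI(t)\ge c$.

(ii) By (12),
$$\int_{T_0}^\infty\|p_t-1\|_1^2\,\frac{dt}t\le CH(T_0)=C .$$
So there is $t_1\le CT_0$ with $\|p_{t_1}-1\|_1\le1/4$. The measures $\mu_{t_1}$ and $\nu$ then differ by at most $1/8$ on every set.

If $\nu(A)\ge1/2$, then $\mu_{t_1}(A)\ge3/8$, and (3) with $y=3$ gives $\nu(\rho(\cdot,A)<6\sqrt{t_1})\ge3/4$. By (f), $\lambda_1\ge c/T_0$.

Also $\mu_{t_1}(p_{t_1}>2)\le2\int(p_{t_1}-1)_+\,d\nu\le1/4$. Thus $\|p_{3t_1}\|_2\le C$ by Lemma 2.2, and
$$\|p_t-1\|_1\le\|p_t-1\|_2\le Ce^{-\lambda_1(t-3t_1)},\qquad t\ge3t_1 .$$
For smaller $t$, use $\|p_t-1\|_1\le2$. □

**Proof of Lemma 3.2.** Let $a$ be a large constant depending only on $s$. By Lemma 2.3 (i), $H(t)\ge h+c\log(T/t)$ for $t\le T$. So $t_2=e^{-2a/c}T$ satisfies $H(t_2)\ge h+2a$.

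Take $\phi$ from Lemma 2.4 with $b=h+a$, $t_1=t_2/2$, and $t_0=t_2/4$. Then $\eta\le3/a$. Let $w$ be a fixed smooth probability density with compact support in $(0,1)$, and put
$$u=\int_0^1w(y)P_{yt_0}\phi\,dy-\int\phi\,d\nu .$$
Then $\int u\,d\nu=0$ and $|u|\le1$. Moreover $\|u\|_2^2\le Ce^{-h-a}$, with $C$ absolute. Integration by parts in $y$ gives $\|\Delta^\sigma u\|_\infty\le t_0^{-\sigma}\int|w^{(\sigma)}|$.

Let $\psi(t)=P_tu(x_0)$. If $a$ is large enough, then $\psi(0)\ge1/2$, and by (2),
$$|\psi(t)|\le\|p_t\|_2\|u\|_2\le Ce^{-a/2}\le2^{-s},\qquad t\ge6T .$$
The $j$th forward difference of $\psi$ at zero, with step $6T$, thus has absolute value at least $1/2-2^{j-s}\ge1/4$. By the mean value theorem there is $t_*\ge0$ with
$$|\Delta^jP_{t_*}u(x_0)|=|\psi^{(j)}(t_*)|\ge(6T)^{-j}/4 .$$

Put $v=c_1\min\{1,LT^\sigma\}P_{t_*}u$. For a small $c_1$ depending only on $s$, we have $1\pm v\in\mathbf F$. Since $nL^2T^s\le e^h$, we also have $\sqrt{2n}\|v\|_2\le1/2$. Apply (6). □

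**Proof of Lemma 4.3.** Put $a=\delta^{-2}+\log M$. By convexity and regularity, $H((1-\delta)t)\ge H(t)+2a$. Apply Lemma 2.4 with $b=H(t)+a$ and
$$t_0=(1-3\delta)t,\qquad t_1=(1-2\delta)t,\qquad t_2=(1-\delta)t .$$
Then $\eta\le2\delta$, and the resulting $\phi$ has $\|\phi\|_2^2\le\int\phi\,d\nu\le Ce^{-H(t)-a}$. Together with (2), this gives
$$P_y\phi(x_0)\ge1-4\delta\quad(y\le t_0),\qquad0\le P_y\phi(x_0)\le Ce^{-a/2}\quad(y\ge6t). \tag{13}$$
Let $\alpha=\delta/t$ and $\beta=\delta^2/t$, and define the smooth function
$$u=(\alpha-\Delta)^{-1}(\beta-\Delta)^{-(\sigma-1)}\phi .$$

*Size of $u$.* The operators $G_\gamma=\gamma(\gamma-\Delta)^{-1}=\int_0^\infty\gamma e^{-\gamma y}P_y\,dy$ are Markov and preserve $\nu$. Since $u=\delta^{1-s}t^\sigma G_\alpha G_\beta^{\sigma-1}\phi$,
$$0\le u\le\delta^{-s}t^\sigma,\qquad\int u\,d\nu\le C\delta^{-s}t^\sigma e^{-a},\qquad\|u\|_2^2\le C\delta^{-2s}t^se^{-H(t)-a}. \tag{14}$$

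*The derivative of order $s$.* We have $(-\Delta)^\sigma u=(1-G_\alpha)(1-G_\beta)^{\sigma-1}\phi$. By the resolvent identity,
$$(1-G_\alpha)G_\beta=\frac\beta{\alpha-\beta}(G_\alpha-G_\beta),$$
and this operator has norm at most $4\delta$ on bounded functions. Both $\phi$ and $G_\alpha\phi$ take values in $[0,1]$, so $|(1-G_\alpha)\phi|\le1$. Expanding $(1-G_\beta)^{\sigma-1}$, we get
$$\|\Delta^\sigma u\|_\infty\le1+2^{\sigma+1}\delta. \tag{15}$$

*The lower derivatives at $x_0$.* Let $0\le i<\sigma$ and $m=\sigma-i$. Then
$$(-\Delta)^iu=(1-G_\beta)^i(\alpha-\Delta)^{-1}(\beta-\Delta)^{-(m-1)}\phi=\int_0^\infty w_i(y)P_y\phi\,dy .$$
Here, with $e_\gamma(y)=e^{-\gamma y}$ and convolution on $[0,\infty)$,
$$w_i=\sum_{l=0}^i\binom il(-\beta)^l\,e_\alpha*e_\beta^{*(m-1+l)} .$$
For $0<y\le6t$ we have $w_i(y)=(1+O(\delta))\,y^{m-1}/(m-1)!$, which is positive when $\delta_0$ is small. Moreover $\int_0^\infty|w_i|\le2^i\delta^{-s}t^m$. Split the integral at $t_0$ and $6t$, and drop the nonnegative middle part. By (13),
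$$(-\Delta)^iu(x_0)\ge(1-C\delta)\frac{t^m}{m!}-C\delta^{-s}e^{-a/2}t^m. \tag{16}$$

Now take
$$v=\frac L{1+2^{\sigma+1}\delta}\Big(u-\int u\,d\nu\Big).$$
By (14), (15), and $Lt^\sigma\le\delta^s$, both $1\pm v$ belong to $\mathbf F$. Since $t\le T$, we have $nL^2t^s\le e^{H(t)}$. Thus (14) gives
$$2n\|v\|_2^2\le C\delta^{-2s}e^{-1/\delta^2}\le\delta^2$$
when $\delta_0$ is small. Finally $\delta^{-s}e^{-a/2}\le C\delta$, so the asserted lower bounds follow from (16), using also (14) when $i=0$. □

**Proof of Lemma 4.5.** By (c), the function $\log(1+I/(d\kappa))-2H/d$ is nonincreasing. It tends to zero at infinity, so
$$I\ge d\kappa\,(e^{2H/d}-1).$$
This is the dimensional logarithmic Sobolev inequality of Bakry and Émery.

The Laplacian comparison theorem gives $\int\rho(x_0,\cdot)^2d\mu_t\le2dt$. Bishop's volume comparison gives $\int e^{-\rho(x_0,\cdot)^2/(4t)}d\nu\le(4\pi t)^{d/2}/V$. Insert $g=-\rho(x_0,\cdot)^2/(4t)$ into the entropy inequality $H(t)\ge\int g\,d\mu_t-\log\int e^g\,d\nu$. This yields $te^{2H(t)/d}\ge V^{2/d}/(4\pi e)$. Consequently, for all $t>0$,
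$$tI(t)\ge\frac{v_0}{4\pi e}\,d\,\big(1-e^{-2H(t)/d}\big)\ge c\,v_0\min\{d,H(t)\}.$$

Put $D=\min\{d,H(t)\}$. On $[t,(1+\delta)t]$, either $H$ decreases by at least $D/2$, or it stays above $D/2$. In the second case the last inequality may be integrated over this interval. In both cases,
$$H(t)-H((1+\delta)t)\ge c'D\delta\ge c'C_1^3\delta^{-2},$$
where $c'>0$ depends only on $v_0$. Choose $C_1$ so that $c'C_1^3\ge2(1+\log M)$. The condition $Lt^{s/2}\le\delta^s$ holds by assumption. □

**Proof of Theorem 5.3.** Let $f$ first be a polynomial. Write its mean over the geodesic sphere of radius $\theta$ around $x_0$ as $F(z)$, where $z=-\log\cos\theta$. Taking this mean commutes with $\Delta$, and in the variable $z$,
$$d^{-1}\Delta=\partial_z+d^{-1}(e^{2z}-1)(\partial_z^2+\partial_z).$$
Since $e^{2z}-1$ vanishes at zero, for $1\le i\le j$,
$$d^{-i}\Delta^if(x_0)=\sum_{l=1}^i\big(1_{\{l=i\}}+O(1/d)\big)F^{(l)}(0), \tag{17}$$
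with coefficients which do not depend on $f$.

By definition, $D^rf(x_0)$ is the $r$th derivative of $F(\frac12\log(1+y^2))$ at $y=0$. It is a fixed linear combination of $F'(0),\dots,F^{(j)}(0)$. For $F(z)=e^{xz}$ it equals $r!\binom{x/2}j$, and this identifies the coefficients:
$$D^rf(x_0)=\frac{r!}{j!}\sum_{i=1}^j(-1)^{j-i}\,\mathsf s(j,i)\,2^{-i}F^{(i)}(0).$$
Inverting (17) for large $d$ gives
$$D^rf(x_0)=(-1)^j\sum_{i=1}^ja_i\,(-\Delta)^if(x_0),\qquad a_i=\frac{r!}{j!}\,\frac{\mathsf s(j,i)}{(2d)^i}\big(1+O(1/d)\big)>0. \tag{18}$$
By density of polynomials, (18) holds for all $f\in C^s(S_d)$.

For the upper bound, estimate each term of (18) as in Theorem 5.2 (ii) and use Minkowski's inequality. The time $\tau$ is the same for all terms.

For the lower bound, use the function $v$ of Lemma 4.3 at the time $T$ if $h\ge\log^3d$, and otherwise at the time $T'$ from the proof of Theorem 5.2. This time is asymptotic to $\tau$, and by Lemma 4.5 it is $\delta$-regular with $\delta\to0$. Since all $a_i$ are positive,
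$$|D^rv(x_0)|\ge(1-o(1))\,L\sum_{i=1}^ja_i\frac{\tau^{\sigma-i}}{(\sigma-i)!}.$$
Apply (6) to the functional $D^rf(x_0)$. □

## References

[1] Bae, E. and Polonik, W. (2026). Kernel smoothing on manifolds. arXiv:2601.16777.

[2] Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

[3] Berenfeld, C. and Hoffmann, M. (2021). Density estimation on an unknown submanifold. *Electron. J. Statist.* **15** 2179–2223.

[4] Biroli, G. and Mézard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

[5] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19** 668–701.

[6] Hall, P., Watson, G. S., and Cabrera, J. (1987). Kernel density estimation with spherical data. *Biometrika* **74** 751–762.

[7] Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* **37** 2278–2300.

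[8] Klartag, B. (2017). Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.* **249**, no. 1180.

[9] Klemelä, J. Estimation of densities and derivatives of densities at a point with spherical data. Manuscript, Rolf Nevanlinna Institute, University of Helsinki.

[10] Klemelä, J. (2000). Estimation of densities and derivatives of densities with directional data. *J. Multivariate Anal.* **73** 18–40.

[11] Klemelä, J. (2003). Lower bounds for the asymptotic minimax risk with spherical data. *J. Statist. Plann. Inference* **113** 113–136.

[12] Klemelä, J. and Tsybakov, A. B. (2001). Sharp adaptive estimation of linear functionals. *Ann. Statist.* **29** 1567–1600.

[13] McDonald, D. J. (2017). Minimax density estimation for growing dimension. *Proc. Mach. Learn. Res.* **54** 194–203.

[14] Milman, E. (2011). Isoperimetric bounds on convex manifolds. *Contemp. Math.* **545** 195–208.

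[15] Salez, J. (2025). Cutoff for non-negatively curved diffusion processes. arXiv:2501.01304.

[16] Stein, E. M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory.* Princeton University Press.

[17] Wang, F.-Y. (1997). Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields* **109** 417–424.

[18] Zhang, Y. and Chen, Y.-C. (2021). Kernel smoothing, mean shift, and their learning theory with directional data. *J. Mach. Learn. Res.* **22**, paper 154.
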